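# Scalar Density Evolution, Second-Order Thresholds and the Failure of Unimodality for Non-binary LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study belief propagation (BP) for bounded-degree low-density parity-check (LDPC) ensembles with $m$-bit symbols and uniform edge labels from a finite field or the general linear group. On every binary memoryless symmetric channel, we bound the self-information of the messages from both sides by a recursion for a single real random variable. The price is a shift of the channel self-information by a constant number of bits per symbol. The constant does not depend on $m$, the channel or the number of iterations. It follows that the erasure thresholds for the two kinds of labels differ by $O(1/m)$. For ensembles whose checks all have degree $k+1\ge3$, we show that the threshold entropy is $1/k+(\gamma+o(1))\sqrt{V/(km)}$, where $V$ is the channel dispersion and $\gamma>0$ depends only on the degrees. Finally, we show that the erasure threshold need not be unimodal in $m$. For suitable ensembles of large degree, the thresholds for $m=1,\dots,M$ appear in any prescribed order.

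# 1 Introduction

Density evolution is the basic tool for the design of binary LDPC codes on *binary memoryless symmetric* (BMS) channels [16]. It is practical because a binary message is one real number. Larger alphabets can improve performance [8], but with $m$ bits per symbol a message has $2^m-1$ free parameters, and the laws of such vectors are hard to follow.

Rathi and Urbanke [15] overcame this difficulty in one case. On the *binary erasure channel* (BEC), with labels uniform over the general linear group, it suffices to follow the law of the dimension of a message. For labels from $\mathrm{GF}(2^m)$ their reduction holds only for $m\le3$, and it does not cover other channels. They observed numerically that the two kinds of labels give almost equal thresholds. Their examples also led them to suggest that the threshold of a fixed degree distribution is unimodal in $m$.

Savin [18] extended the erasure recursion to arbitrary label distributions by tracking all subspaces. For general channels, Bennatan and Burshtein [6] established stability conditions, and Geller and Burshtein [10] gave a one-sided bound on the threshold. Gaussian models for the messages are used as approximations in [6, 11]. Threshold saturation for coupled ensembles is studied in [4, 12]. The work closest to ours is that of Tazoe, Kasai and Sakaniwa [19], which builds on [13]. They consider regular ensembles over the general linear group, with noise uniform on a known subspace of fixed dimension. Letting $m\to\infty$ *before* the number of iterations, they obtain a piecewise linear recursion and the threshold $1/k$ for check degree $k+1$. The threshold at a given alphabet size involves arbitrarily many iterations, so it is not controlled by that limit.

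We apply the piecewise linear rules of [19] to the *self-information* of a message, which on the BEC equals its dimension. We prove an error bound that is uniform in the number of iterations. Degrees are bounded and at least two throughout. Our results are the following.

1. For every BMS channel, every $m$ and both kinds of labels, the self-information lies between two scalar recursions, up to errors with exponential tails (Theorem 4.1). The recursions are driven by the channel self-information plus or minus a constant that depends only on the maximal degrees. For large $m$ this gives two-sided criteria for successful decoding (Theorem 4.3). It also shows that the two erasure thresholds differ by $O(1/m)$ (Corollary 4.4).

2. For check-regular ensembles of check degree at least three, we find the threshold up to $o(m^{-1/2})$, uniformly over all BMS channels (Theorem 5.2).

3. For every $M$, every ordering of the erasure thresholds for $m=1,\dots,M$ occurs for some degree distribution (Theorem 6.1). The examples have large degrees and small thresholds.

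Section 2 fixes the notation, and Section 3 describes the decoder and the effect of the random labels. Section 4 contains the scalar density evolution. We treat large alphabets in Section 5 and unimodality in Section 6. Section 7 lists some open questions.

# 2 Preliminaries

Symbols are elements of $\mathrm{GF}_2^m$, and $q=2^m$. We write $\log$ for the binary logarithm and $z_+=\max(z,0)$. The pair $(\lambda,\rho)$ is a degree distribution from the edge perspective. Variable degrees lie in $[2,\mathtt l]$ and check degrees in $[2,\mathtt r]$. We put

$$K=(\mathtt l-1)(\mathtt r-1),\qquad C=5\mathtt l+2\log\mathtt r,\qquad \delta=2^{-C}.$$

The edges carry i.i.d. invertible linear maps, and a check imposes $\sum_i f_iX_i=0$. We assume only that the label law is *balanced*: for every $a\ne0$, the symbol $fa$ is uniform over the non-zero symbols. This holds for the ensemble $\mathrm{EGL}(\lambda,\rho,m)$, where $f$ is a uniform invertible matrix. It also holds for $\mathrm{EGF}(\lambda,\rho,m)$, where $f$ is multiplication by a uniform non-zero field element, in any binary basis. All results below hold for all balanced laws.

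The bits of a symbol are sent over a BMS channel $W$. For a uniform input bit $X$ with output $Y$, let $\iota=-\log P(X|Y)$. The *entropy* of the channel is $h=\mathbb E\iota$, and its *dispersion* [14] is $V=\operatorname{Var}\iota$. With $p=P(0|Y)$, its Bhattacharyya constant is $\mathfrak B=2\,\mathbb E\sqrt{p(1-p)}$. We have

$$\mathbb E\,2^{\iota}\le2,\qquad \mathbb E\,2^{\iota/2}=\mathbb E\big(\sqrt p+\sqrt{1-p}\big)\le\sqrt{1+\mathfrak B},\qquad \mathfrak B^2\le h. \tag{1}$$

The last inequality holds because the binary entropy of $p$ is at least $4p(1-p)$. The *channel self-information* $I$ of a symbol is a sum of $m$ independent copies of $\iota$. By (1) and Jensen's inequality,

$$\mathbb E\,2^{s(I-m)}\le\beta^s\quad(0<s\le\tfrac12),\qquad\text{where }\beta=\Big(\frac{1+\mathfrak B}2\Big)^m. \tag{2}$$

A *rooted set* in a rooted tree is a finite set of nodes, possibly empty, that contains all ancestors of its members.

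**Lemma 2.1 (Rooted Sets)** *Consider a fixed tree in which each node has at most $K$ children. Let its nodes carry random weights $\omega_v$, and let $Z=\sup_S\sum_{v\in S}\omega_v$, where $S$ ranges over the rooted sets.*

1. *If the tree is finite, $Z$ is the value at the root of the recursion $Z_v=(\omega_v+\sum_{w\text{ child of }v}Z_w)_+$.*
2. *If $\theta>0$ and $\mathbb E\exp(\theta\sum_{v\in S}\omega_v)\le(2eK)^{-|S|}$ for every rooted set $S$, then $\mathbb E\,e^{\theta Z}\le2$.*

*Proof.* A non-empty rooted set consists of the root and one rooted set in the subtree of each child. This gives the first claim. A breadth-first search encodes a rooted set of size $j\ge1$ by $Kj$ bits, of which $j-1$ are ones. So there are at most $\binom{Kj}{j-1}\le(eK)^j$ such sets. Bounding the supremum by a sum gives $\mathbb E\,e^{\theta Z}\le\sum_{j\ge0}2^{-j}$. ∎

# 3 Belief Propagation Algorithm

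In the limit of large block length, a message after $t$ iterations is distributed as the message at the root of the computation tree [15, 16]. This tree has a variable node as its root, $t$ layers of check nodes, and variable nodes as its leaves. The numbers of children are independent, with generating functions $\lambda$ and $\rho$.

Let $f_w$ be the label on the edge from a node $w$ to its parent. Let $(X_v)$ be a uniform codeword of the tree code. For a check $c$ with children $v_j$, put $X_c=\sum_jf_{v_j}X_{v_j}$. Then $X_c=f_cX_v$, where $v$ is the parent of $c$. The decoder has the following steps.

1. **Initial Message:** $p_v$ is the posterior law of $X_v$ given its own $m$ channel outputs.
2. **Check Node Action:** $\psi_c(a)=\sum\prod_j\psi_{v_j}(a_j)$, where the sum is over all $(a_j)$ with $\sum_jf_{v_j}a_j=a$.
3. **Variable Node Action:** $\psi_v(a)=N_v^{-1}p_v(a)\prod_c q\,\psi_c(f_ca)$. The product is over the children of $v$, and $N_v$ is the normalizing constant.

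For each node $w$, the message $\psi_w$ is the posterior law of $X_w$ given the outputs in the subtree of $w$. Define the self-informations

$$I_v=-\log p_v(X_v),\qquad x_v=-\log\psi_v(X_v),\qquad y_c=-\log\psi_c(X_c).$$

The variable node action gives

$$x_v=I_v+\sum_c(y_c-m)+\log N_v. \tag{3}$$

We write $x_t$ for the value at the root after $t$ iterations. We say that *BP succeeds* if $x_t\to0$ in probability, and that it *fails* otherwise. Success is equivalent to the error probability of the messages tending to zero. On the BEC it is monotone in the erasure probability, and we denote the threshold by $\epsilon_m$.

By linearity, the centered messages $a\mapsto\psi_w(X_w+a)$ obey the same rules. By channel symmetry, the centered initial messages are i.i.d. and independent of the labels and the tree. This is the usual all-zero codeword reduction. To *average at a node* means to average over the labels on the edges to its children, with all other labels and all centered initial messages fixed.

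**Lemma 3.1 (Node Estimates)** *Fix the shape of the computation tree.*

1. *$\mathbb E\,2^{x_v}\le q$ and $\mathbb E\,2^{y_c}\le q$.*
2. *At a check $c$ we have $y_c\le\sum_jx_{v_j}$. The average at $c$ of $A_c=2^{\min(m,\sum_jx_{v_j})-y_c}$ is at most $3$.*
3. *The average at $v$ of $2^{x_v}-1$ equals $(2^{I_v}-1)\prod_c\frac{2^{y_c}-1}{q-1}$.*
4. *Regard the variable nodes as a tree, by joining each to its grandparent. For every rooted set $S$ of this tree, $\mathbb E\prod_{v\in S}N_v^{-1}\le1$.*

*Proof.* Given the outputs and the labels, the mean of $1/\psi_w(X_w)$ is the size of the support of $\psi_w$. This proves part 1.

For parts 2 and 3 we use centered messages. Draw independent symbols $a_j$ from the laws $\psi_{v_j}$. Then $2^{-y_c}$ is the probability that $\sum_jf_{v_j}a_j=0$. All $a_j$ vanish with probability $2^{-\sum_jx_{v_j}}$, so $y_c\le\sum_jx_{v_j}$. If some $a_j$ is non-zero, the sum vanishes with probability at most $1/(q-1)\le2\cdot2^{-m}$ over its label. The average of $2^{-y_c}$ is therefore at most $2^{-\sum_jx_{v_j}}+2\cdot2^{-m}$, which proves part 2. Next,

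$$2^{x_v}-1=\sum_{a\ne0}\frac{p_v(a)}{p_v(0)}\prod_c\frac{\psi_c(f_ca)}{\psi_c(0)}.$$

For fixed $a\neq0$, the symbols $f_ca$ are independent and uniform over the non-zero symbols. This proves part 3.

For part 4, fix the labels and use uncentered messages. Let $Q$ be the law of the outputs when all input bits are independent and uniform. Let $\mathcal L_w$ be the density, relative to $Q$, of the outputs in the subtree of $w$. Since $X_w$ is uniform, their density given $X_w=a$ is $q\psi_w(a)\mathcal L_w$. The subtrees of the children of a check are independent, so $\mathcal L_c=\prod_j\mathcal L_{v_j}$. Conditioning on $X_v$ gives

$$\mathcal L_v=\sum_ap_v(a)\prod_cq\,\psi_c(f_ca)\,\mathcal L_c=N_v\prod_c\mathcal L_c.$$

Hence, for non-empty $S$, we have $\mathcal L_{\rm root}=\prod_{v\in S}N_v\prod_{w\in\partial S}\mathcal L_w$. Here $\partial S$ consists of the variable nodes outside $S$ whose grandparent is in $S$. Their subtrees are disjoint, so

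$$\mathbb E\prod_{v\in S}N_v^{-1}=\int_{\mathcal L_{\rm root}>0}\ \prod_{w\in\partial S}\mathcal L_w\,dQ\le1.\qquad∎$$

# 4 Density Evolution for BMS Channels

## 4.1 The Scalar Recursion

Let $J$ be a real random variable coupled with $I$. Attach to each variable node a variable $J_v$, drawn independently from the conditional law of $J$ given $I=I_v$. The *scalar recursion driven by $J$* is

$$\hat y_c=\min\Big(m,\sum_j\hat x_{v_j}\Big),\qquad \hat x_v=\Big(J_v+\sum_c(\hat y_c-m)\Big)_+ . \tag{4}$$

At a leaf, $\hat x_v=(J_v)_+$. The labels do not appear in (4). The law of the root value $\hat x_t$ is obtained from the law of $J$ by convolutions and truncations on the real line.

We write $U\preceq_sU'$ if $\mathbb E\,2^{s(U-U')}\le\delta$. For example, $I-C/s\preceq_sI\preceq_sI+C/s$.

**Theorem 4.1 (Scalar Density Evolution)** *Consider any $m\ge1$, any BMS channel and any balanced label law. Let $0<s\le1$. For every $t\ge0$:*

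*(a) if $I\preceq_sJ$, or merely $\mathbb E\,2^{s(I-J)}\le2\delta$, then $\mathbb E\,2^{s(x_t-\hat x_t)_+}\le2$;*

*(b) if $J\preceq_sI$, then $\mathbb E\,2^{s(\hat x_t-x_t)_+/2}\le2$.*

In particular, let $\hat x_t^{\pm}$ be driven by $I\pm C$ and take $s=1$. Then the entropy $\mathbb Ex_t$ of an $m$-bit symbol given its message satisfies, at every iteration,

$$\mathbb E\hat x_t^--2\le\mathbb Ex_t\le\mathbb E\hat x_t^++1. \tag{5}$$

*Proof.* (a) We show by induction that $u_t=\mathbb E\,2^{s(x_t-\hat x_t)_+}\le1+1/\mathtt r$. For $t=0$ we have $u_0\le1+2\delta$. At a check node, Lemma 3.1(2) gives

$$y_c-\hat y_c\le\max\Big(y_c-m,\ \sum_j(x_{v_j}-\hat x_{v_j})\Big).$$

By Lemma 3.1(1) and the independence of the children,

$$\mathbb E\,2^{s(y_c-\hat y_c)}\le1+u_t^{\mathtt r-1}<4.$$

At a variable node, $\hat x_v\ge0$ implies

$$2^{s(x_v-\hat x_v)_+}\le1+\big[(2^{x_v}-1)2^{-\hat x_v}\big]^s.$$

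By Lemma 3.1(3), (4) and $q/(q-1)\le2$, the average at $v$ of the bracket is at most $2^{I_v-J_v}\prod_c2^{1+y_c-\hat y_c}$. Jensen's inequality and independence give

$$u_{t+1}\le1+2\delta\,8^{\mathtt l-1}\le1+1/\mathtt r.$$

(b) Fix the shape of the tree. The function $\min(m,\cdot)$ is non-decreasing and 1-Lipschitz, so

$$\hat y_c-y_c\le\log A_c+\sum_j(\hat x_{v_j}-x_{v_j})_+.$$

Put $\omega_v=J_v-I_v-\log N_v+\sum_c\log A_c$. If $\hat x_v=0$, then $\hat x_v-x_v\le0$. Otherwise we subtract (3) from (4). In both cases,

$$(\hat x_v-x_v)_+\le\Big(\omega_v+\sum_{w\text{ grandchild of }v}(\hat x_w-x_w)_+\Big)_+ .$$

By Lemma 2.1(1), $(\hat x_t-x_t)_+\le\max_S\sum_{v\in S}\omega_v$.

Fix a rooted set $S$. We claim that

$$\mathbb E\prod_{v\in S}\Big(2^{J_v-I_v}\prod_cA_c\Big)^s\le(3^{\mathtt l-1}\delta)^{|S|}.$$

To see this, average at the checks in the product in order of increasing depth. The labels averaged at $c$ affect only $A_c$ and the factors of its ancestors, which have already been removed. Each check thus costs at most $3$. The remaining factors $2^{s(J_v-I_v)}$ are independent, with mean at most $\delta$.

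By Lemma 3.1(4) and Jensen's inequality, $\mathbb E\prod_{v\in S}N_v^{-s}\le1$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\,2^{(s/2)\sum_{v\in S}\omega_v}\le(3^{\mathtt l-1}\delta)^{|S|/2}\le(2eK)^{-|S|}.$$

The last step uses $4e^2\,3^{\mathtt l-1}K^2\le30\cdot12^{\mathtt l-1}\mathtt r^2\le1/\delta$. Lemma 2.1(2) completes the proof. ∎

## 4.2 Stability and a Criterion for Successful Decoding

Theorem 4.1 leaves an error of a few bits per message. To remove it near the desired fixed point, we need a stability statement with an explicit basin of attraction. The quantity $\beta$ is essentially the channel factor in the stability condition of [15]. The use of fractional moments follows Gallager [9].

**Lemma 4.2 (Basin of Attraction)** *Let $0<\sigma\le1/2$.*

1. *If $\beta^\sigma\le3^{-\mathtt r}$ and $\mathbb E\,2^{\sigma x_t}\le2$ for some $t$, then BP succeeds.*
2. *If $J\le m$, $\mathbb E\,2^{\sigma(J-m)}\le3^{-\mathtt r}$, and $\mathbb E\,2^{\sigma\hat x_t}\le2$ for some $t$, then $\hat x_t\to0$ in probability.*

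*Proof.* Let $b_t=\mathbb E(2^{x_t}-1)^\sigma$, and suppose that $b_t\le2$. Expand the right-hand side of $2^{y_c}-1\le\prod_j\big(1+(2^{x_{v_j}}-1)\big)-1$, and use the subadditivity of $z^\sigma$. This gives

$$\mathbb E(2^{y_c}-1)^\sigma\le(1+b_t)^{\mathtt r-1}-1\le\tfrac12\,3^{\mathtt r-1}b_t, \tag{6}$$

where the last step is convexity on $[0,2]$. Now apply Lemma 3.1(3) and Jensen's inequality. We bound the factor of one child by (6). Each other child contributes at most $1$, by Lemma 3.1(1). With (2) we get

$$b_{t+1}\le2^\sigma\beta^\sigma\cdot\tfrac12\,3^{\mathtt r-1}b_t\le b_t/3.$$

Iterating proves part 1.

For part 2 let $b_t=\mathbb E[2^{\sigma\hat x_t};\hat x_t>0]$. The bound (6) then holds for $\mathbb E[2^{\sigma\hat y_c};\hat y_c>0]$. For any child $c$ of $v$ we have $\hat x_v\le(J_v-m+\hat y_c)_+$, which is zero unless $\hat y_c>0$. Again $b_{t+1}\le b_t/3$. ∎

Call $J$ *decodable* if the recursion driven by $\min(m,J)$ tends to zero in probability. This property depends only on $\lambda$, $\rho$, $m$ and the law of $J$.

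**Theorem 4.3 (Decoding Criterion)** *Let $0<s\le1/2$, and assume that $\beta^s\le81^{-\mathtt r}\delta$.*

*(a) If $I\preceq_sJ$ and $J$ is decodable, then BP succeeds.*

*(b) If $J\preceq_sI$ and BP succeeds, then $J$ is decodable.*

*In particular, once $m(1-\mathfrak B)$ exceeds a constant depending only on $\mathtt l$ and $\mathtt r$,*

$$I+2C\text{ is decodable}\ \Longrightarrow\ \text{BP succeeds}\ \Longrightarrow\ I-2C\text{ is decodable}.$$

*Proof.* Let $\hat x_t\in[0,m]$ be driven by $J'=\min(m,J)$.

(a) By (2), $\mathbb E\,2^{s(I-J')}\le\delta+\beta^s\le2\delta$, so Theorem 4.1(a) applies. By bounded convergence, $\mathbb E\,2^{s\hat x_t}\le2$ for large $t$. Cauchy–Schwarz gives $\mathbb E\,2^{sx_t/2}\le2$. Apply Lemma 4.2(1) with $\sigma=s/2$.

(b) Since $x_t\to0$ in probability and $\mathbb E\,2^{x_t}\le q$, we have $\mathbb E\,2^{sx_t/2}\to1$. Put $\sigma=s/4$. Theorem 4.1(b) and Cauchy–Schwarz give $\mathbb E\,2^{\sigma\hat x_t}\le2$ for large $t$. Moreover,

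$$\mathbb E\,2^{\sigma(J'-m)}\le\big(\mathbb E\,2^{2\sigma(J-I)}\big)^{1/2}\big(\mathbb E\,2^{2\sigma(I-m)}\big)^{1/2}\le\beta^\sigma\le3^{-\mathtt r}.$$

Apply Lemma 4.2(2).

For the last assertion, take $s=1/2$ and use $\beta\le e^{-m(1-\mathfrak B)/2}$. ∎

## 4.3 The Ensembles EGF$(\lambda,\rho,m)$ and EGL$(\lambda,\rho,m)$

Let $W_\eta$ be the channel $W$ followed by an independent erasure of probability $\eta$.

**Corollary 4.4 (Comparison of Label Laws)** *Let $c_0=16\ln(81^{\mathtt r}/\delta)$. Suppose that $m(1-\mathfrak B)\ge2c_0$, and put $\eta=c_0/(m(1-\mathfrak B))$. If BP succeeds on $W_\eta$ for one balanced label law, then it succeeds on $W$ for all of them. On the BEC, for every $m$,*

$$\big|\epsilon_m^{\rm EGF}-\epsilon_m^{\rm EGL}\big|\le2c_0/m.$$

*The same bound holds between any two binary representations of $\mathrm{GF}(2^m)$.*

*Proof.* Produce $W_\eta$ by two successive erasures of probability $\eta'=1-\sqrt{1-\eta}\ge\eta/2$. Let $I,I',I''$ be the self-informations of a symbol after zero, one and two of these steps. Since $\eta\le1/2$, all three channels have Bhattacharyya constant at most $1-(1-\mathfrak B)/2$. By (1), each of them satisfies $\mathbb E\,2^{(\iota-1)/2}\le1-(1-\mathfrak B)/8$.

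An erasure replaces $\iota$ by $1$. So both $\mathbb E\,2^{(I-I')/2}$ and $\mathbb E\,2^{(I'-I'')/2}$ are at most

$$\big(1-\eta'(1-\mathfrak B)/8\big)^m\le e^{-c_0/16}\le\delta.$$

Thus $I\preceq_{1/2}I'\preceq_{1/2}I''$. All three channels also have $\beta^{1/2}\le e^{-m(1-\mathfrak B)/8}\le81^{-\mathtt r}\delta$. Theorem 4.3(b) for $W_\eta$ shows that $I'$ is decodable. Theorem 4.3(a) for $W$ then gives success for every balanced law.

If $W=\mathrm{BEC}(\epsilon)$, then $W_\eta=\mathrm{BEC}(\epsilon+c_0/m)$. When $\epsilon$ lies more than $2c_0/m$ below the threshold of one law, all the hypotheses hold. This proves the bound. ∎

We can also justify a Gaussian approximation, provided that it is applied to the channel self-information.

**Corollary 4.5 (Gaussian Approximation)** *Fix $\mathtt l$, $\mathtt r$ and a BMS channel with $\mathfrak B<1$. Let $G$ be normal with mean $mh$ and variance $mV$. There is a constant $c_1$ such that, for all large $m$,*

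$$G+c_1\text{ is decodable}\ \Longrightarrow\ \text{BP succeeds}\ \Longrightarrow\ G-c_1\text{ is decodable}.$$

*Proof.* We use the following result of Rio [17]. Consider i.i.d. real variables whose Laplace transform is finite near zero. Then there is $a>0$ such that each partial sum $\Sigma$ can be coupled with a normal variable $G$ of the same mean and variance so that $\mathbb E\,e^{a|\Sigma-G|}\le2$.

By (1) this applies to $I$. So $\mathbb E\,2^{s|I-G|}\le2$ for some $s\in(0,1/2]$ independent of $m$. Take $c_1=(C+1)/s$ in Theorem 4.3. ∎

# 5 Thresholds for Large Alphabets

In this section $\rho(z)=z^k$ with $k=\mathtt r-1\ge2$, and $\lambda$ is arbitrary. All three ensembles tabulated in [15] have this form. A check and the checks below it form a Galton–Watson tree with offspring generating function $\lambda(z)^k$. Give the nodes of the infinite tree independent standard normal weights $G_c$, and define

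$$Z(\mu)=\sup_S\sum_{c\in S}(G_c-\mu),\qquad\gamma=\inf\{\mu:Z(\mu)<\infty\text{ a.s.}\}.$$

Critical values of this type were studied by Aldous [2]. The recursion of Lemma 2.1(1) also appears in [3] and in parking on trees [5].

**Lemma 5.1 (The Critical Constant)** *Almost surely, $Z(\mu)$ is finite for $\mu>\gamma$ and infinite for $\mu<\gamma$. Moreover,*

$$\sqrt{2\ln(k\lambda'(1))}\le\gamma\le\sqrt{2+2\ln K}.$$

*Proof.* The supremum is finite if and only if it is finite in the subtree of every child of the root. So $\pi=\mathbb P(Z(\mu)<\infty)$ satisfies $\pi=\lambda(\pi)^k\le\pi^2$, and $\pi\in\{0,1\}$. The first claim follows by monotonicity in $\mu$.

A rooted set of size $j$ has positive sum with probability at most $e^{-j\mu^2/2}$ when $\mu>0$. There are at most $(eK)^j$ such sets, so the Borel–Cantelli lemma gives the upper bound.

For the lower bound we use the theorem of Hammersley, Kingman and Biggins on branching random walks [7]. It states here that the largest sum of the $G_c$ along a path of length $j$ from the root is almost surely $(1+o(1))\,j\sqrt{2\ln\bar K}$, where $\bar K=k\lambda'(1)$ is the mean number of children. Such a path is a rooted set. ∎

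**Theorem 5.2 (Second-Order Threshold)** *Fix $\lambda$, $k\ge2$ and $\eta>0$, and let $\rho(z)=z^k$. There is $m_0$ such that for all $m\ge m_0$, all balanced label laws and all BMS channels,*

$$h\le\frac1k+(\gamma-\eta)\sqrt{\frac V{km}}\ \Longrightarrow\ \text{BP succeeds},$$

$$h\ge\frac1k+(\gamma+\eta)\sqrt{\frac V{km}}\ \Longrightarrow\ \text{BP fails}.$$

On the BEC we have $h=\epsilon$ and $V=\epsilon(1-\epsilon)$. Hence, for both EGF and EGL,

$$\epsilon_m=\frac1k+\frac{\gamma\sqrt{k-1}}{k^{3/2}\sqrt m}+o(m^{-1/2}).$$

Since $\gamma>0$, the threshold approaches its limit from above, and its maximum over $m$ is attained at a finite alphabet size. For the $(2,3)$-regular ensemble, the coefficient of $m^{-1/2}$ lies between $0.41$ and $0.66$. The value $\epsilon_{15}=0.616$ reported in [15] corresponds to about $0.45$.

*Proof.* Suppose that one of the implications is violated along a sequence of channels with $m\to\infty$. By (1), all moments of $\iota$ are bounded uniformly in the channel. Passing to a subsequence, we may assume that

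$$V\to V_*,\qquad\mu_m:=\sqrt{km}\,(h-1/k)\to\mu\in[-\infty,\infty].$$

If $\mu$ is finite, then $V_*>0$. Otherwise $P(X|Y)$ would converge in probability to $2^{-1/k}\in(1/2,1)$. But for $1/2<a<b<1$, at most one input has its posterior in $[a,b]$, so $P(X|Y)\in[a,b]$ has probability at most $b$.

It is therefore enough to prove that, for large $m$, BP fails if $\mu>\gamma\sqrt{V_*}$ and succeeds if $\mu<\gamma\sqrt{V_*}$.

We drive (4) by $J=I\pm C$. For a check $c$ with children $v_j$, put

$$d_c=m-\hat y_c,\qquad \zeta_c=\frac{kmh-\sum_jI_{v_j}}{\sqrt{km}},\qquad\xi_c=m-\sum_jJ_{v_j}=\sqrt{km}\,\big(\zeta_c-\mu_m+o(1)\big).$$

Here the $o(1)$ term is deterministic. The $\zeta_c$ are i.i.d. and converge in law to $\sqrt{V_*}\,G_c$, by the central limit theorem. Since $\hat x_v=(J_v-\sum_cd_c)_+$, we have

$$d_c\le\Big(\xi_c+\sum_{c'\text{ grandchild of }c}d_{c'}\Big)_+. \tag{7}$$

Equality holds if the truncation at zero is inactive at all children of $c$.

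**Failure.** Let $\mu>\gamma\sqrt{V_*}$ and $J=I-C$. Choose $\mu'$ and $\nu>0$ with $\gamma\sqrt{V_*}<\mu'<\mu'+\nu<\mu$. Couple each $\zeta_c$ with $G_c$, independently over $c$, so that $\zeta_c-\sqrt{V_*}G_c\to0$ in probability. By (7) and Lemma 2.1(1), for large $m$ and any number of iterations,

$$\frac{d_c}{\sqrt{km}}\le\sup_S\sum_{c'\in S}\big(\sqrt{V_*}G_{c'}-\mu'\big)+\sup_S\sum_{c'\in S}\big(\zeta_{c'}-\sqrt{V_*}G_{c'}-\nu\big). \tag{8}$$

The suprema are over the infinite tree of checks rooted at $c$. The first is almost surely finite, and its law does not depend on $m$.

By (1), $\ln\mathbb E\,e^{u(h-\iota)}=O(u^2)$ for $|u|\le1/2$, uniformly in the channel. So every fixed exponential moment of $\zeta_c$ stays bounded as $m\to\infty$. By uniform integrability, $\mathbb E\exp\big(\theta(\zeta_c-\sqrt{V_*}G_c)\big)\to1$ for each $\theta$. Choose $\theta$ with $e^{-\theta\nu}\le1/(4eK)$. For large $m$, Lemma 2.1(2) then applies to the second supremum in (8), conditionally on the tree.

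Thus $d_c/\sqrt m$ is bounded in probability, uniformly in the number of iterations and in large $m$. At the root,

$$x_t\ge I-C-\sum_cd_c-(\hat x_t-x_t)_+ .$$

The last term is bounded in probability by Theorem 4.1(b). For large $m$, the variable $I$ has mean at least $m/k$ and variance $O(m)$. Hence, for large $m$, we have $\mathbb P(x_t\ge m/(2k))\ge1/2$ for all $t$. So BP fails.

**Success.** Let $\mu<\gamma\sqrt{V_*}$ and $J=I+C$. Choose a constant $B\ge1$ with $\mathbb EJ\le m/k+B\sqrt m$ and $\operatorname{Var}J\le Bm$. We proceed in three steps.

*Step 1: a gain of order $\sqrt m$.* We claim that for each constant $A>0$ there is a fixed $t_0$ such that, for large $m$,

$$\mathbb E\big(\hat x_{t_0}-m/k+A\sqrt m\big)_+^2\le m. \tag{9}$$

Since $\hat x_t\le J$, the corresponding fourth moment is $O(m^2)$, uniformly in $t$. By Cauchy–Schwarz, it suffices to show that

$$\limsup_{m}\ \mathbb P\big(\hat x_t>m/k-A\sqrt m\big)$$

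can be made arbitrarily small by the choice of $t$. If $\mu=-\infty$, then $t=0$ works, by Chebyshev's inequality.

Let $\mu$ be finite, and fix $t\ge1$. All $J_v$ in the tree are $m/k+O(\sqrt m)$ in probability. By (7), all $d_c$ are $O(\sqrt m)$ in probability. So, with probability tending to one, no variable node truncates and (7) is an equality everywhere. For a child $c$ of the root, $d_c/\sqrt{km}$ therefore converges in law to

$$\max_S\sum_{c'\in S}\big(\sqrt{V_*}G_{c'}-\mu\big),$$

where $S$ is confined to the first $t$ generations. By Lemma 5.1, this maximum increases to infinity almost surely as $t\to\infty$. Since $\hat x_t\le(J-d_c)_+$, the claim follows.

*Step 2: geometric growth of the gain.* Put $B'=B+\sqrt{2Bk}$ and $A=3B'+1$, and take $t_0$ from Step 1. Define

$$U_0=\max\big(\hat x_{t_0},\,m/k-A\sqrt m\big),\qquad T_{j+1}=J-m+\sum_{i=1}^kU_j^{(i)},\qquad U_{j+1}=(T_{j+1})_+.$$

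Here the $U_j^{(i)}$ are copies of $U_j$, and all summands are independent. In (4), keeping only one incoming check and omitting the minimum can only increase $\hat x_v$. So $U_j$ stochastically dominates $\hat x_{t_0+j}$.

Let $z_j=m/k-\mathbb EU_j$. By (9), $z_0\ge3B'\sqrt m$ and $\operatorname{Var}U_0\le m$. Taking the positive part does not increase the variance, so $\operatorname{Var}T_j\le2Bmk^j$ by induction. The inequality $\mathbb ET_+\le(\mathbb ET)_++\sqrt{\operatorname{Var}T}$ gives

$$\mathbb EU_{j+1}\le(m/k-kz_j)_++B'\sqrt m\,k^{j/2}. \tag{10}$$

Let $j_1$ be the first index with $kz_j\ge m/k$. For $j<j_1$, (10) reads $z_{j+1}\ge kz_j-B'\sqrt m\,k^{j/2}$. Hence, for $j\le j_1$,

$$k^{-j}z_j\ge z_0-B'\sqrt m\sum_{i\ge0}k^{-1-i/2}\ge B'\sqrt m,$$

because the series equals $1/(k-\sqrt k)<2$. As $z_j\le m/k$, the index $j_1$ is finite and $k^{j_1}\le\sqrt m$. Now (10) gives $\mathbb EU_{j_1+1}\le B'm^{3/4}$. By (5), at iteration $t=t_0+j_1+1$ we have $\mathbb Ex_t\le B'm^{3/4}+1$.

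*Step 3: convergence to zero.* For large $m$ we have $\mathfrak B^2\le h\le2/3$. So there is a constant $a$ such that $\sigma=a/m$ satisfies $\beta^\sigma\le3^{-\mathtt r}$. At the iteration found in Step 2, $\sigma x_t\to0$ in probability as $m\to\infty$. By Lemma 3.1(1), $\mathbb E\,2^{2\sigma x_t}\le4^a$ for large $m$. Hence $\mathbb E\,2^{\sigma x_t}\to1$. By Lemma 4.2(1), BP succeeds for all large $m$. ∎

# 6 The Threshold as a Function of the Alphabet Size

We return to the BEC and allow irregular check degrees. Besides unimodality, the examples in [15] suggest that the threshold decreases from $m=1$ on when there are no variable nodes of degree two. Neither statement holds in general. The form of the next theorem is borrowed from a result on independent sets of graphs [1].

**Theorem 6.1 (Every Ordering Occurs)** *Let $\pi$ be a permutation of $\{1,\dots,M\}$, and let $r_0\in(0,1)$. For every sufficiently large $\mathtt l$, there are polynomials $\rho$ such that $(z^{\mathtt l-1},\rho)$ has design rate arbitrarily close to $r_0$ and*

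$$\epsilon_{\pi(1)}<\epsilon_{\pi(2)}<\dots<\epsilon_{\pi(M)}$$

*for both EGF and EGL.*

The proof passes to a limit of large check degrees. Let independent uniform non-zero vectors of $\mathrm{GF}_2^m$ arrive as a Poisson process of rate $m$. Let $\tau_m$ be the first time at which their span contains a fixed non-zero vector.

**Lemma 6.2 (Spanning Times)** *We have $\mathbb P(\tau_m\le u)\le mu$ and $\mathbb E\tau_m=1$. The laws of $\tau_1,\tau_2,\dots$ are linearly independent.*

*Proof.* The first bound holds because at least one arrival is needed.

Put $\alpha_j=(q-2^j)/(q-1)$. The dimension of the span moves from $j$ to $j+1$ at rate $m\alpha_j$. Given that the dimension at some time is $j$, the fixed vector lies outside the span with probability $\alpha_j$, by symmetry. Integrating over time gives

$$\mathbb E\tau_m=\sum_{j=0}^{m-1}\frac{\alpha_j}{m\alpha_j}=1.$$

For $j<m$ we have $1/2\le\alpha_j\le1$. So $\mathbb P(\tau_m>u)$ is within a factor two of the probability that the span is not full at time $u$. The time to reach the full space is a sum of independent exponential variables with distinct rates. The smallest rate is

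$$\kappa_m=m\alpha_{m-1}=\frac m2+\frac m{2(2^m-1)}.$$

Thus $\mathbb P(\tau_m>u)$ has exact order $e^{-\kappa_mu}$. The second term of $\kappa_m$ lies in $(0,1/2]$, so $\kappa_m$ is strictly increasing in $m$. Tails with distinct exponential orders are linearly independent. ∎

**Lemma 6.3 (Large Check Degrees)** *Let $L\ge1$ be an integer. Let $R\ge0$ be a bounded random variable that is not almost surely zero. Put $\lambda(z)=z^L$ and $\rho_n(z)=\mathbb E\,z^{1+\lfloor nR\rfloor}$. For each fixed $m$,*

$$\lim_{n\to\infty}n\,\epsilon_m(\lambda,\rho_n)=\frac1{\Theta_m},\qquad\text{where }\Theta_m=\sup_{v>0}\ v\,\mathbb P(v\tau_m\le R)^L$$

*and $R$ is independent of $\tau_m$.*

*Proof.* Let $\Gamma(u)=\mathbb P(\tau_m\le uR)$. This function is non-decreasing, positive for $u>0$, and $O(u)$. So $\Theta_m=\sup_u\Gamma(u)^L/u$ is positive and finite.

Take $\epsilon=\theta/n$ with $\theta>0$ fixed. Implied constants below do not depend on $n$ or $t$. On the BEC, centered messages are uniform on subspaces [15]. Checks add these subspaces and variable nodes intersect them.

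At iteration $t$, let $p_t$ be the probability that a variable message has dimension at least one, and $p_t'$ the probability that it has dimension at least two. Let $g_t$ be the probability that an incoming check message, after the label action, contains a given non-zero vector. Since the labels are balanced, $g_t$ does not depend on the vector. Put $g_0=1$. Then

$$m\epsilon(1-\epsilon)^{m-1}g_t^L\le p_t\le\big((1+\epsilon)^m-1\big)g_t^L,\qquad p_t'\le q\,m^2\epsilon^2g_t^L.$$

The lower bound counts the case of exactly one erased bit. The upper bounds are union bounds over the non-zero vectors of the channel subspace. Hence $u_t=np_t/m$ satisfies

$$u_t=\theta g_t^L\big(1+O(1/n)\big),\qquad p_t'=O(u_t/n^2).$$

In particular, $u_t$ is bounded.

Consider a check with $D=1+\lfloor nR\rfloor$ inputs. After the label action, a one-dimensional input is a uniform line. Replace each input of higher dimension by a uniform line. This changes the outcome with probability at most $Dp_t'=O(u_t/n)$. The number of lines is now binomial with parameters $D$ and $p_t$. Its total variation distance from the Poisson law with mean $nRp_t=mu_tR$ is at most $Dp_t^2+p_t=O(u_t/n)$. Therefore $g_{t+1}=\Gamma(u_t)+O(u_t/n)$, and

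$$u_{t+1}=\theta\,\Gamma(u_t)^L+O(u_t/n).$$

If $\theta\Theta_m<1$, then for large $n$ the sequence $u_t$ decays geometrically, and BP succeeds. If $\theta\Theta_m>1$, choose $u_*>0$ with $\theta\Gamma(u_*)^L>u_*$. For large $n$ we have $u_0\ge u_*$, and $u_t\ge u_*$ implies $u_{t+1}\ge u_*$. So BP fails. ∎

*Proof of Theorem 6.1.* We first find a limit in which the threshold does not depend on $m$, and then perturb it.

Choose numbers with $a_{\pi(1)}<\dots<a_{\pi(M)}$. Consider smooth functions $\varphi$ with compact support in $(0,\infty)$. By Lemma 6.2, the linear map $\varphi\mapsto(\mathbb E\varphi(\tau_m))_{m\le M}$ is onto $\mathbb R^M$. Pick $\varphi$ with $\mathbb E\varphi(\tau_m)=a_m$ for all $m\le M$. Let $\Phi(u)=u+\eta\varphi(u)$, with $\eta>0$ so small that $\Phi'\ge1/2$. Since $\mathbb E\tau_m=1$,

$$\Xi_m:=\sup_{v>0}\ v\,e^{-\mathbb E\Phi(v\tau_m)}=\sup_{v>0}\ v\,e^{-v}\,e^{-\eta\,\mathbb E\varphi(v\tau_m)}.$$

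The function $ve^{-v}$ has its unique maximum at $v=1$, and $\mathbb E\varphi(v\tau_m)$ is bounded and continuous in $v$. So any maximizer $v_\eta$ tends to $1$ as $\eta\to0$, and

$$-1-\eta a_m\le\ln\Xi_m\le-1-\eta\,\mathbb E\varphi(v_\eta\tau_m)=-1-\eta a_m+o(\eta).$$

Fix $\eta$ so small that $\Xi_{\pi(1)}>\dots>\Xi_{\pi(M)}$.

Let $R_L$ have the continuous distribution function $\min(1,\Phi(u)/L)$ for $u\ge0$. Then $0<R_L\le2L$ almost surely, and

$$F_L(v):=v\,\mathbb P(v\tau_m\le R_L)^L=v\Big(1-\frac{\mathbb E\min(L,\Phi(v\tau_m))}L\Big)^L.$$

As $L\to\infty$, this converges to $v\,e^{-\mathbb E\Phi(v\tau_m)}$, uniformly for bounded $v$.

To control large $v$, put $b=\mathbb E\min(1,\tau_m/2)>0$. Since $\Phi(u)\ge u/2$, we have $\mathbb E\min(L,\Phi(v\tau_m))\ge b\min(v,L)$. This gives the first of the following bounds, and Lemma 6.2 gives the second:

$$F_L(v)\le\max\big(ve^{-bv},L^2e^{-bL}\big)\quad(v\le L^2),$$

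$$F_L(v)\le v\,(2mL/v)^L\le L^2(2m/L)^L\quad(v>L^2).$$

Thus $\sup_vF_L(v)\to\Xi_m$. For every large $L$, the numbers $\Theta_m$ belonging to $R_L$ are therefore ordered as the $\Xi_m$. Fix such an $L$, and put $\mathtt l=L+1$.

It remains to adjust the rate. Let $R=0$ with probability $\alpha=2(1-r_0)/(L+1)$, and $R=R_L$ otherwise. This multiplies every $\Theta_m$ by the same factor $(1-\alpha)^L$. By Lemma 6.3, the thresholds of $(z^L,\rho_n)$ have the required order for all large $n$. The design rate is

$$1-(L+1)\,\mathbb E\frac1{2+\lfloor nR\rfloor},$$

which tends to $1-(L+1)\alpha/2=r_0$. ∎

# 7 Conclusion

The dimension recursion of Rathi and Urbanke has a counterpart on every BMS channel and for every balanced label law. One follows the self-information of the messages, at the cost of a constant number of bits per symbol. This gave a comparison of field and matrix labels, and the second-order threshold of check-regular ensembles. A separate argument showed that the erasure threshold can depend on the first $M$ alphabet sizes in any order.

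Several questions remain. We have not optimized the constant $C$, and it is too large to give useful numerical bounds for the small values of $m$ used in practice. We have only bounds on $\gamma$, and no second-order formula for irregular check degrees. The examples in Theorem 6.1 have irregular checks and thresholds far below the Shannon limit. Whether the threshold of every regular ensemble is unimodal in $m$ is not decided here.
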